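# A Sharp Noise Threshold for the Existence of Non-Negative Treatment Bridge Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single proxy of an unmeasured confounder yields bounds on the average treatment effect, provided that a non-negative treatment bridge function exists in each treatment arm. The two bridges must reproduce reciprocal functions of the confounder. We ask which proxies leave room for any confounding under this requirement. Suppose the proxy is a signal with full support plus noise with characteristic function $\varphi$, and that overlap is strict. Under regularity conditions on the noise, confounding is possible if and only if $-\log|\varphi(t)|=O(t\log t)$. At the critical rate $ct\log t$, the latent log-odds of treatment can contain no frequency above $1/c$, and this constant is sharp. Beyond the threshold, even signed approximate bridges of polynomial size cannot exist under confounding. For exponential family proxies, we drop the support and overlap conditions and show that the admissible propensity scores correspond exactly to convolution factorizations of a single measure. In both settings we show that the restrictions extend to the validity of the bounds for all outcomes.

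## 1 Introduction

When a confounder of a treatment and an outcome cannot be measured, an imperfect measurement of it is often available. Proximal causal inference uses such proxies through bridge functions, which are functions of a proxy whose conditional mean matches a function of the confounder (Miao et al., 2018). Treatment bridge functions take the place of inverse probability weights (Deaner, 2018; Kallus et al., 2021; Cui et al., 2024). Their existence is a standing assumption in the theory of inference for these models (Bennett et al., 2022; Smucler et al., 2025; Graham and Rotnitzky, 2026).

Ghassami et al. (2023) showed that a *non-negative* treatment bridge gives bounds on a counterfactual mean from a single proxy, with no completeness condition. For the average treatment effect (ATE), their assumption asks for one such bridge in each arm. One bridge must reproduce the density ratio of the confounder between the arms, and the other must reproduce its reciprocal. This raises the question of whether both can exist when the ratio is not constant.

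The available existence results concern one equation at a time. Miao et al. (2018) and Cui et al. (2024) give conditions on the singular value decomposition of a conditional expectation operator. McCaffrey et al. (2013) study the same weighting equation for mismeasured covariates and give expressions for its solution. The closest idea to ours is due to Stefanski (1989), who observed that an unbiasedly estimable function of a normal mean must be entire. We also borrow from the decomposition theorems of Cramér and Raikov, whose proofs use the fact that the factors of a zero-free entire function are zero-free (Linnik and Ostrovskii, 1977).

In this paper, we determine which noise distributions allow the two equations to hold together under confounding. Section 3 shows that the dividing line is Fourier decay of order $e^{-ct\log t}$. This differs from the familiar line between ordinary smooth and supersmooth noise (Fan, 1991). It also differs from the line at which the noise density becomes entire, so analyticity alone does not decide the question. Section 4 gives a complete characterization for exponential family proxies, including counts and categorical variables. All proofs are in the Appendix.

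## 2 Bridge Functions for Both Treatment Arms

Let $A\in\{0,1\}$ be the treatment, $Y$ the outcome, $Y^{(a)}$ the potential outcomes, $U$ the unobserved confounder and $Z$ its proxy. We work within a stratum of the observed covariates and omit them from the notation. Write $\pi(U)=p(A=1\mid U)$ and
$$L(U)=\frac{p(U\mid A=1)}{p(U\mid A=0)}=\frac{p(A=0)}{p(A=1)}\cdot\frac{\pi(U)}{1-\pi(U)}.$$
Thus $L$ is constant exactly when $A\perp U$, in which case there is no unmeasured confounding. The first assumption below is maintained throughout. The second is our object of study.

**Assumption 1.** $Y=Y^{(A)}$, $0<\pi(U)<1$, $Y^{(a)}\perp A\mid U$ for both $a$, and $Z\perp Y\mid A,U$.

**Assumption 2.** There are non-negative functions $q_0,q_1$ such that, almost surely,
$$\mathbb E[q_0(Z)\mid U,A=0]=L(U),\qquad \mathbb E[q_1(Z)\mid U,A=1]=1/L(U).\tag{1}$$

These are Assumptions 3–5 of Ghassami et al. (2023). Their Theorem 2 gives, for $a=0,1$,
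$$\inf_z\mathbb E[Y\mid z,A=a]\le \mathbb E[Y^{(a)}\mid A=1-a]\le\sup_z\mathbb E[Y\mid z,A=a].\tag{2}$$
We compute these conditional means by Bayes' formula, at the points where $0<p(z\mid A=a)<\infty$.

Assumption 2 is only a sufficient condition for (2), so we also study the conclusion directly. For a given law of $(U,Z,A)$, we call the bounds *universally valid* if (2) holds in both arms for every binary outcome satisfying Assumption 1.

## 3 Existence of Bridge Functions Using a Proxy with Additive Noise

### 3.1 The Threshold

The confounder may have any dimension. The proxy measures a real-valued function $V=V(U)$ of it.

**Assumption 3.** $Z=V+\varepsilon$, where $V$ has an everywhere positive density and $\varepsilon\perp(U,A)$. The propensity score $\pi(U)$ is bounded away from $0$ and $1$.

Let $\varphi(t)=\mathbb E[e^{it\varepsilon}]$. Our main result is the following.

**Theorem 1.** *Let Assumption 3 hold.*

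**(a)** *Suppose that $\varphi$ is integrable, that $\mathbb E|\varepsilon|^\delta<\infty$ for some $\delta>0$, and that*
$$\limsup_{t\to\infty}\frac{-\log\sup_{|s|\ge t}|\varphi(s)|}{t\log t}=\infty.\tag{3}$$
*If (1) has solutions that are bounded from below, and in particular if Assumption 2 holds, then $A\perp U$.*

**(b)** *Suppose that $\varphi$ has no zeros and $-\log|\varphi(t)|=O(t\log t)$ as $t\to\infty$. Then there are $\omega,b>0$ such that Assumption 2 holds, with bounded bridges, whenever*
$$\operatorname{logit}\pi(U)=\beta_0+\sum_{j=1}^J b_j\cos(\omega_jV+\gamma_j),\qquad |\omega_j|\le\omega,\quad\sum_j|b_j|\le b.$$
*Here $J$, $\beta_0$ and the phases $\gamma_j$ are arbitrary.*

When $|\varphi|$ is monotone, the two cases are complementary.

**Corollary 1.** *Suppose that $|\varphi|$ is integrable and non-increasing on $[0,\infty)$, and that $\mathbb E|\varepsilon|^\delta<\infty$ for some $\delta>0$. Some non-constant propensity score satisfies Assumptions 2 and 3 if and only if $-\log|\varphi(t)|=O(t\log t)$.*

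**Remark 1.** Part (b) covers Laplace, logistic, Gumbel, Student and Cauchy noise. Part (a) covers every stable law of index above one, and the densities proportional to $\exp(-x^{2m})$ for $m=1,2,\dots$. Across the threshold, the admissible propensity scores drop from an infinite-dimensional family to the constants.

**Remark 2.** The obstruction comes from using both arms. For any noise, choose $\omega\neq0$ and $b$ with $0<b<|\varphi(\omega)|$. Then $L\propto1+b\cos\omega V$ has the non-negative control-arm bridge $q_0\propto1+b\operatorname{Re}\{e^{i\omega z}/\varphi(\omega)\}$. The one-arm assumption used for the effect of treatment on the treated is therefore always compatible with confounding.

**Remark 3.** Part (a) also holds when $Z$ is produced from $V+\varepsilon$ by a further random mechanism that may depend on $A$ but not on $U$. Indeed, $\mathbb E[q_a(Z)\mid V+\varepsilon,A=a]$ is then a bridge for $V+\varepsilon$. This covers arm-specific shifts and scales, extra noise, censoring and dichotomization. Part (a) also extends to vector-valued $V$ and $\varepsilon$, as shown in the Appendix.

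**Remark 4.** Cui et al. (2024) use $1/p(A=a\mid U)$ as the target of the bridge. This is an increasing affine function of the target in (1), so part (a) applies to their bridges whenever those are bounded from below.

**Remark 5.** Neither full support nor strict overlap can be omitted from part (a). If $\mathbb E[e^{\pm\beta\varepsilon}]<\infty$, then $L\propto e^{\beta V}$ has bridges proportional to $e^{\pm\beta z}$. This model has strict overlap when $V$ is bounded.

### 3.2 Noise at the Critical Rate

The *bandwidth* of a bounded function is the smallest $\omega$ such that its distributional Fourier transform is supported in $[-\omega,\omega]$. At the critical rate, bandwidth determines which propensity scores have bridges.

**Theorem 2.** *Let Assumption 3 hold with $\mathbb E|\varepsilon|<\infty$. Suppose that $\varphi$ has no zeros, that $|\varphi'/\varphi|$ grows at most polynomially, and that $-\log|\varphi(t)|\sim ct\log t$ with $0<c<\infty$.*

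**(a)** *If (1) has solutions that are bounded from below, then $\operatorname{logit}\pi(U)=g(V)$ for a function $g$ of bandwidth at most $1/c$.*

**(b)** *If $\operatorname{logit}\pi(U)=\beta_0+g(V)$, where $g$ is bounded and has bandwidth at most $\omega<1/c$, then (1) has bounded solutions. They are non-negative if $\|g\|_\infty$ is below a positive constant depending only on $\omega$ and $\varphi$.*

Such noise exists for every $c$. One can take $\varphi$ proportional to $w*w$, where $w(t)=\exp\{-c\sqrt{1+t^2}\log\sqrt{1+t^2}\}$.

### 3.3 Approximate Bridges and Validity of the Bounds

One might try to avoid Theorem 1(a) by solving (1) only approximately, or by justifying (2) without bridges. The next result limits both options.

Let $B(\eta)$ be the infimum of $\|q_0\|_\infty+\|q_1\|_\infty$ over functions of arbitrary sign that satisfy both equations in (1) up to a uniform error $\eta$. Set $B(\eta)=\infty$ if there are none.

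**Theorem 3.** *Let Assumption 3 hold, with noise as in Theorem 1(a), and suppose that $A$ is not independent of $U$.*

**(a)** *We have $\limsup_{\eta\to0}\log B(\eta)/\log(1/\eta)=\infty$.*

**(b)** *Suppose also that the noise density is positive and continuously differentiable, and that its logarithmic derivative has limits in $[-\infty,\infty]$ at $\pm\infty$. Then the bounds (2) are not universally valid.*

## 4 Existence of Bridge Functions Using an Exponential Family Proxy

We now drop full support and strict overlap, and rely on non-negativity instead. For a non-negative measure $\mu$ on $\mathbb R^d$, write $M_\mu(v)=\int e^{v^\top z}\mu(dz)$. We take the proxy to be reduced to its sufficient statistic in each arm.

**Assumption 4.** $V=V(U)\in\mathbb R^d$ has a Lebesgue density. Given $U$ and $A=a$, the proxy has density $e^{V^\top z}/M_{\nu_a}(V)$, $z\in\operatorname{supp}\nu_a$, with respect to a measure $\nu_a$.

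The measures $\nu_0$ and $\nu_1$ may differ, so the proxy may affect the treatment.

**Theorem 4.** *Under Assumption 4, consider non-negative measures $\mu_0,\mu_1$ such that*
$$\mu_0*\mu_1=\nu_0*\nu_1\qquad\text{and}\qquad L(U)=M_{\mu_0}(V)/M_{\nu_0}(V)\ \text{ almost surely}.\tag{4}$$

**(a)** *Assumption 2 holds if and only if (4) has a solution with $\mu_a\ll\nu_a$ for both $a$.*

**(b)** *The bounds are universally valid if and only if (4) has a solution with $\operatorname{supp}\mu_a\subseteq\operatorname{supp}\nu_a$ for both $a$.*

Factorization turns this result into explicit descriptions of the propensity score.

**Corollary 2.**

**(a)** *Let $Z$ have $K\ge2$ categories, all of positive conditional probability, and let $(p(z\mid U,A=0))_{z<K}$ have a density. Suppose that $\operatorname{logit}p(A=1\mid Z,U)=\alpha(Z)+\beta(U)$. Then Assumption 2 and universal validity are each equivalent to*
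$$A\perp U\qquad\text{or}\qquad A\perp U\mid Z.$$

**(b)** *Given $U$ and $A=a$, let $Z_1,\dots,Z_d$ be independent Poisson variables with means $\lambda_{aj}R_j$, where $\lambda_{aj}>0$ and $R=R(U)$ has a density on $(0,\infty)^d$. Then Assumption 2 and universal validity are each equivalent to*
$$\operatorname{logit}\pi(U)=\beta_0+\sum_j\beta_jR_j,\qquad-\lambda_{0j}\le\beta_j\le\lambda_{1j}.$$

**(c)** *Let Assumption 4 hold, with $\nu_0=\nu_1$ an infinitely divisible law on $\mathbb R$ having Lévy measure $\Pi$. Assumption 2 holds whenever*
$$\operatorname{logit}\pi(U)=\beta_0+\int e^{Vy}\psi(y)\Pi(dy),$$
*where $|\psi|\le1$ and $\psi$ has compact support not containing zero.*

**Remark 6.** The application in Ghassami et al. (2023) bounds the ATE using a binary proxy. For such a proxy, part (a) needs only a density for $p(Z=1\mid U,A=0)$ and no logistic interaction between $Z$ and $U$. The bounds are then universally valid only if, in each covariate stratum, either no adjustment or ordinary adjustment for $Z$ already gives the correct answer. They may still hold for a particular outcome.

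**Remark 7.** Part (c) gives infinite-dimensional families for gamma and negative binomial proxies, in contrast with the Poisson case. For a normal proxy, Cramér's theorem makes both factors in (4) multiples of normal laws, so the log-odds have degree at most two.

## 5 Conclusion

Requiring a treatment bridge in both arms can exclude confounding altogether, even though each arm separately permits it. For additive noise, we located the transition at Fourier decay $e^{-ct\log t}$ and found the sharp bandwidth $1/c$ there. For exponential families, we reduced both the existence of non-negative bridges and the universal validity of the bounds to a factorization problem. Since the existence results involve only the law of $(U,Z,A)$, they also apply with a hidden mediator in place of $U$.

Our results concern continuously distributed signals. We have not decided the boundary case of bandwidth exactly $1/c$, or the case of oscillating characteristic functions covered by neither part of Theorem 1.

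# Appendix

## Proofs

Write $\hat r(t)=\int e^{-itx}r(x)\,dx$. When the noise has a density, let $f$ be the density of $-\varepsilon$. Then $\hat f=\varphi$ and $\mathbb E[q(v+\varepsilon)]=(q*f)(v)$. The constant $C$ may change from line to line.

For a function or locally finite signed measure $\mu$, set $\|\mu\|_*=\sup_x|\mu|([x,x+1])$. We use three inequalities:
$$\|\mu*r\|_*\le\|\mu\|_*\|r\|_1,\tag{5}$$
$$\|\mu*r\|_\infty\le\|\mu\|_*(\|r\|_1+\|r'\|_1),\tag{6}$$
$$\|r\|_1\le\|\hat r\|_2+\|\hat r\,'\|_2.\tag{7}$$
The first is Fubini's theorem. The second follows by summing $\sup_I|r|\le\int_I(|r|+|r'|)$ over unit intervals $I$. The third follows from Cauchy–Schwarz with weight $1+x^2$ and Plancherel's identity.

We also use the following standard facts about a bounded function $P$ of bandwidth at most $T$ (Boas, 1954, Ch. 6; Katznelson, 2004, Ch. VI).

- It extends to an entire function with $|P(x+iy)|\le\|P\|_\infty e^{T|y|}$. In particular, it is constant if $T=0$.
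- $P*k=P$ if $k$ is a Schwartz function with $\hat k=1$ near $[-T,T]$.
- The bandwidth of a product is at most the sum of the bandwidths.

**Lemma 1.** *Let $u$ be harmonic near the strip $|y|\le H$, with $u(x,-y)=u(x,y)$ and $|u|\le M$ on the strip. Let $\hat\psi$ be smooth with compact support in $\{|t|\ge\omega\}$. Then*
$$\Big|\int u(x,0)\psi(x)\,dx\Big|\le C_\psi M(1+H)e^{-\omega H}.$$

*Proof.* The Poisson formula for a strip (Widder, 1961) and the symmetry of $u$ give $u(\cdot,0)=u(\cdot,H)*k_H$, where
$$k_H(x)=\frac{1}{2H\cosh(\pi x/2H)},\qquad \hat k_H(t)=\frac1{\cosh Ht}.$$
The integral is therefore at most $M\|k_H*\psi\|_1$ in absolute value. The function $\hat\psi/\cosh Ht$ and its derivative are bounded by $C_\psi(1+H)e^{-\omega H}$ and have fixed compact support. Now apply (7). ∎

**Lemma 2.** *Let the noise be as in Theorem 1(a), and let $L:\mathbb R\to[1/\Lambda,\Lambda]$ be measurable. Suppose there are $C,k\ge0$ such that, for every small $\eta>0$, some signed measures $\mu_0,\mu_1$ satisfy*
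$$\|\mu_a\|_*\le C\eta^{-k},\qquad\|\mu_0*f-L\|_*\le\eta,\qquad\|\mu_1*f-1/L\|_*\le\eta.$$
*Then $L$ is constant almost everywhere.*

*Proof.* Along a sequence $T\to\infty$, call a quantity *negligible* if it is $O(e^{-NT\log T})$ for every $N$. Taking positive powers and multiplying by powers of $T$ preserve this property. By (3), we can choose the sequence, and a negligible $\rho>0$, so that $\sup_{|t|\ge T}|\varphi(t)|\le\rho$.

*Step 1: band-limited approximation.* Let $K$ be a real, even Schwartz function with $0\le\hat K\le1$, $\hat K=1$ on $[-1,1]$ and $\hat K=0$ outside $[-2,2]$. Put $K_T(x)=TK(Tx)$ and $r=f-f*K_T$.

Plancherel's identity gives $\|r\|_2^2\le\rho\|\varphi\|_1$. The moment condition gives $\int|x|^\delta|r|\le C$, uniformly in $T\ge1$. Hence, for every $R>0$,
$$\|r\|_1\le C(R\rho)^{1/2}+CR^{-\delta}.$$
Optimizing over $R$ gives $\|r\|_1\le C\rho^\kappa$, where $\kappa=\delta/(1+2\delta)$.

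Define $P=L*K_T$ and $Q=(1/L)*K_T$. Both are real, bounded by $\Lambda\|K\|_1$, and of bandwidth at most $2T$. Take $\eta=\rho^{\kappa/(k+1)}$ and write $e=L-\mu_0*f$. Then
$$L-P=e-e*K_T+\mu_0*r.$$
By (5), $\|L-P\|_*\le C\eta+C\eta^{-k}\rho^\kappa$, which is negligible. The same holds for $\|1/L-Q\|_*$. Since
$$PQ-1=(P-L)Q+L(Q-1/L),$$
the norm $\|PQ-1\|_*$ is negligible too. The function $PQ-1$ has bandwidth at most $4T$, so it equals $(PQ-1)*K_{5T}$. By (6),
$$\|PQ-1\|_\infty\le CT\|PQ-1\|_*,$$
which is negligible.

*Step 2: a zero-free strip.* Fix $\omega>0$ and $\psi$ as in Lemma 1, and set $H=(2/\omega)\log T$. For large $T$, on the strip $|y|\le H$,
$$|PQ-1|\le e^{4TH}\|PQ-1\|_\infty\le\tfrac12,\qquad |P|,|Q|\le Ce^{2TH}.$$
Thus $P$ has no zeros there, and $u=\log|P|$ is harmonic with $|u|\le C+2TH$. It is even in $y$ because $P$ is real on $\mathbb R$. Lemma 1 gives
$$\Big|\int\psi\log|P|\Big|\le C_\psi(C+2TH)(1+H)T^{-2}\longrightarrow0.$$

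On the real line, $1/(2\|Q\|_\infty)\le|P|\le C$. Therefore
$$\|\log|P|-\log L\|_*\le C\|P-L\|_*\to0,$$
and so $\int\psi\log L=0$. Since $\omega$ and $\psi$ were arbitrary, the bounded function $\log L$ has bandwidth zero. Hence it is constant. ∎

**Lemma 3.** *Let $L_0=L$ and $L_1=1/L$. If $L_a(U)=\int p(z\mid U,A=a)\,\mu_a(dz)$ for non-negative measures $\mu_0,\mu_1$, the bounds are universally valid. Conversely, if they are universally valid, each $L_a(U)$ is an almost sure limit of such integrals with finitely supported measures.*

*Proof.* Write $\mathbb E_a$ for expectation given $A=a$. Put $m(U)=\mathbb E_a[Y\mid U]$ and $\ell_z(U)=p(z\mid U,A=a)/p(z\mid A=a)$. By Assumption 1,
$$\mathbb E[Y^{(a)}\mid A=1-a]=\mathbb E_a[L_am],\qquad\mathbb E[Y\mid z,A=a]=\mathbb E_a[\ell_zm].$$
Since $\mathbb E_aL_a=1$, the stated representation makes $L_a$ a mixture of the $\ell_z$ under the probability measure $p(z\mid A=a)\mu_a(dz)$. This gives (2).

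For the converse, suppose $L_a$ lies outside the closed convex hull of the $\ell_z$ in $L^1(p(U\mid A=a))$. The Hahn–Banach theorem gives a bounded $m$ with $\mathbb E_a[L_am]>\sup_z\mathbb E_a[\ell_zm]$. As $L_a$ and all $\ell_z$ have mean one, we may rescale $m$ affinely into $[0,1]$. A Bernoulli outcome with mean $m(U)$ then violates (2). So $L_a$ lies in the closed convex hull, and some approximating sequence converges almost surely. ∎

**Proof of Theorem 1.** (a) By (1), $L(U)=(q_0*f)(V)$, so we may regard $L$ as a function of $v$. Since $V$ has a positive density, $q_0*f=L$ and $q_1*f=1/L$ Lebesgue almost everywhere. Both are bounded, by strict overlap.

Choose $c_0$ with $q_a+c_0\ge0$. Because $\varphi$ is integrable, $f$ is continuous, so $f\ge c_1>0$ on some interval $I$. For almost every $v$,
$$c_1\int_{v-I}(q_a+c_0)\le(q_a*f)(v)+c_0\le C.\tag{8}$$
Hence $\|q_a\|_*<\infty$. Lemma 2 with $k=0$ shows that $L$ is constant.

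For $V\in\mathbb R^d$, as in Remark 3, use unit cubes in $\|\cdot\|_*$ and a product kernel $K_T$. Step 1 of Lemma 2 changes only in the value of $\kappa$ and in the bound $\|\mu*K_T\|_\infty\le CT^d\|\mu\|_*$. Step 2 applies uniformly to the lines parallel to the $j$th axis. It shows that the Fourier transform of $\log L$ is supported in $\{t_j=0\}$. This holds for every $j$, so $L$ is again constant.

(b) Since $\varphi$ is continuous and has no zeros, there is $c\ge1$ such that $1/|\varphi(t)|\le C\exp\{c|t|\log(e+|t|)\}$ for all $t$. Set $\omega=1/c$. For $|t|\le n\omega$,
$$1/|\varphi(t)|\le C(e+n)^n\le Ce^{e+n}n!.$$
Let $g(v)=\sum_jb_j\cos(\omega_jv+\gamma_j)$. Then $g(v)^n=\sum_tc_{n,t}e^{itv}$ is a finite sum with $|t|\le n\omega$ and $\sum_t|c_{n,t}|\le b^n$. The real function
$$g_n(z)=\sum_tc_{n,t}e^{itz}/\varphi(t)$$
satisfies $\mathbb E[g_n(v+\varepsilon)]=g(v)^n$ and $\|g_n\|_\infty\le C(eb)^nn!$. For small $b$, the two series
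$$q^\pm=1+\sum_{n\ge1}(\pm1)^ng_n/n!\tag{9}$$
converge uniformly to positive bounded functions, and $\mathbb E[q^\pm(v+\varepsilon)]=e^{\pm g(v)}$. Since $L\propto e^g$, positive multiples of $q^+$ and $q^-$ solve (1). ∎

**Proof of Corollary 1.** If $-\log|\varphi(t)|=O(t\log t)$, monotonicity excludes zeros and Theorem 1(b) applies. Otherwise (3) holds, because $\sup_{|s|\ge t}|\varphi(s)|=|\varphi(t)|$, and Theorem 1(a) applies. ∎

**Proof of Theorem 2.** (a) As in (8), $\|q_a\|_*<\infty$. The density $f$ extends to an entire function, and $f(\cdot+iy)$ has Fourier transform $e^{-ty}\varphi(t)$.

Fix $0<c'<c$. The hypotheses give
$$(1+|t|)(|\varphi(t)|+|\varphi'(t)|)\le Ce^{-c'|t|\log|t|-|t|}.$$
Also $\sup_{t>0}(t|y|-c't\log t)=c'e^{|y|/c'-1}$. By (7),
$$\|f(\cdot+iy)\|_1+\|f'(\cdot+iy)\|_1\le\exp(Ce^{|y|/c'}).$$
By (6), the integral $F_a(\zeta)=\int f(\zeta-z)q_a(z)\,dz$ converges absolutely, and $\log|F_a(x+iy)|\le Ce^{|y|/c'}$. The truncated integrals are entire and obey the same bound, so $F_a$ is entire by Montel's theorem.

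Now $F_0F_1=1$ almost everywhere on $\mathbb R$, and hence on $\mathbb C$. Thus $u=\log|F_0|=-\log|F_1|$ is harmonic and even in $y$, with $|u|\le Ce^{|y|/c'}$. Apply Lemma 1 with any $\omega>1/c'$ and let $H\to\infty$. This shows that $\log L$ has bandwidth at most $1/c'$. Finally let $c'\uparrow c$.

(b) We may take $\omega>0$. Let $\chi_n$ be smooth and even, equal to one on $|t|\le n\omega+1$ and to zero on $|t|\ge n\omega+2$, with $\chi_n$ and $\chi_n'$ uniformly bounded. Define the real function $k_n$ by $\hat k_n=\chi_n/\varphi$. By (7),
$$\|k_n\|_1\le\exp\{(c\omega+o(1))\,n\log n\}.$$
Since $g^n$ has bandwidth at most $n\omega$, the function $g_n=g^n*k_n$ satisfies $g_n*f=g^n$. Because $c\omega<1$, the series $\sum_{n\ge1}b^n\|k_n\|_1/n!$ converges for every $b$, and it tends to zero as $b\to0$. Taking $b=\|g\|_\infty$ in (9) proves both claims. ∎

**Proof of Theorem 3.** (a) Otherwise $B(\eta)<\eta^{-k}$ for some $k$ and all small $\eta$. Then $L(U)$ is a uniform limit of functions of $V$, and so is itself such a function. Since $\|\cdot\|_*\le\|\cdot\|_\infty$, Lemma 2 makes $L$ constant, a contradiction.

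(b) Suppose the bounds are universally valid. By Lemma 3, $L$ is a function of $V$, and there are non-negative measures $\mu_n$ with $\mu_n*f\to L\le\Lambda$ on a set $G$ of full Lebesgue measure. Fix $v_0\in G$. Since $f$ is positive and continuous, the $\mu_n$ are uniformly bounded on compact sets. Pass to a subsequence with vague limit $\mu$.

It remains to account for mass escaping to infinity. For integers $R$, take a continuous partition of unity $1=\chi_R^-+\chi_R^0+\chi_R^+$. Choose it so that $\chi_R^0$ has compact support, while $\chi_R^\pm$ is supported in $\pm[R,\infty)$ and decreases with $R$. Put $D^\pm_{n,R}=(\chi_R^\pm\mu_n)*f$. For $v\in G$,
$$L(v)-(\mu*f)(v)=\lim_R\lim_n\{D^+_{n,R}(v)+D^-_{n,R}(v)\}.$$
After a diagonal extraction, the limits $c_\pm=\lim_R\lim_nD^\pm_{n,R}(v_0)$ exist. Let $b$ be the limit of $f'/f$ at $-\infty$.

- If $b$ is finite, then $f(v-z)/f(v_0-z)\to e^{b(v-v_0)}$ as $z\to\infty$. So $D^+$ contributes $c_+e^{b(v-v_0)}$.
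- If $b$ is infinite, choose $v'\in G$ on the side of $v$ for which $f(v-z)/f(v'-z)\to0$. Since $D^+_{n,R}(v')\le(\mu_n*f)(v')$ is bounded, $D^+$ contributes zero.

The same reasoning applies to $D^-$. Hence $L-\mu*f$ is, on $G$, a sum of two non-negative multiples of exponentials. It is bounded by $\Lambda$, so it is a constant $c_0\ge0$.

Thus $L=\mu_0*f$ for the non-negative measure $\mu_0=\mu+c_0\,dz$. Likewise $1/L=\mu_1*f$. The argument for (8) gives $\|\mu_a\|_*<\infty$, and Lemma 2 makes $L$ constant, a contradiction. ∎

**Proof of Theorem 4.** We first show that (4) is equivalent to
$$L(U)=\frac{M_{\mu_0}(V)}{M_{\nu_0}(V)},\qquad\frac1{L(U)}=\frac{M_{\mu_1}(V)}{M_{\nu_1}(V)}\quad\text{almost surely}.\tag{10}$$
Taking Laplace transforms in (4) gives (10). Conversely, (10) says that the transforms of $\mu_0*\mu_1$ and $\nu_0*\nu_1$ are finite and equal on a set of positive Lebesgue measure. Both are real analytic on the interior of the convex hull of that set, so they agree there. Uniqueness of Laplace transforms gives (4).

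(a) Under the correspondence $\mu_a=q_a\nu_a$, equations (1) and (10) are identical.

(b) Sufficiency follows from (10) and Lemma 3. For necessity, Lemma 3 gives measures $\mu^n$ on $\operatorname{supp}\nu_0$ with $M_{\mu^n}(V)\to L(U)M_{\nu_0}(V)$ almost surely.

Let $D$ be the interior of the convex set $\{v:\sup_nM_{\mu^n}(v)<\infty\}$. The boundary of a convex set is Lebesgue null, so $V\in D$ almost surely. For each $v\in D$, the vertices of a small cube around $v$ lie in $D$. Hence, for some $\gamma>0$,
$$\sup_n\int e^{v^\top z+\gamma|z|}\mu^n(dz)<\infty.$$
A subsequence therefore converges vaguely to a measure $\mu_0$ on the closed set $\operatorname{supp}\nu_0$. By uniform integrability, $M_{\mu^n}\to M_{\mu_0}$ on $D$. This gives the first identity in (10). The second follows in the same way. ∎

**Proof of Corollary 2.** In (a) and (b), the support of $\nu_a$ is countable and consists of atoms. The two conditions of Theorem 4 therefore coincide. In all parts, replacing $(\mu_0,\mu_1)$ by $(c\mu_0,\mu_1/c)$ adjusts the intercept of $\log L$.

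(a) Code the first $K-1$ categories by unit vectors and the last by zero. Put $s_z=e^{V_z}=p(z\mid U,A=0)/p(K\mid U,A=0)$, with $s_K=1$. The logistic model gives $p(z\mid U,A=1)\propto e^{\alpha(z)}s_z$. So Assumption 4 holds with
$$M_{\nu_0}=\sum_zs_z,\qquad M_{\nu_1}=\sum_ze^{\alpha(z)}s_z.$$
Each $M_{\mu_a}$ is a polynomial of degree at most one in $s_1,\dots,s_{K-1}$. By unique factorization, $M_{\mu_0}$ is proportional to $M_{\nu_0}$ or to $M_{\nu_1}$, and both choices are admissible.

The first choice says that $A\perp U$. The odds of treatment given $(Z=z,U)$ are proportional to $e^{\alpha(z)}L\,M_{\nu_0}/M_{\nu_1}$, so the second says that $A\perp U\mid Z$.

(b) We follow the proof of Raikov's theorem. Take $V_j=\log R_j$, so that $M_{\nu_a}=\exp(\lambda_a^\top R)$. Let $\lambda=\lambda_0+\lambda_1$ and $G_a(s)=\sum_z\mu_a(\{z\})s^z$. The factorization in (4) reads $G_0(s)G_1(s)=e^{\lambda^\top s}$.

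The coefficients are non-negative and $G_0(0)G_1(0)=1$. Hence
$$|G_a(s)|\le\exp\Big(\sum_j\lambda_j|s_j|\Big)\Big/G_{1-a}(0).$$
Each $G_a$ is thus a zero-free entire function of exponential type, and so is the exponential of an affine function. The coefficients of both are non-negative exactly when $G_0(s)$ is a positive multiple of $e^{\gamma^\top s}$ with $0\le\gamma_j\le\lambda_j$. Set $\beta_j=\gamma_j-\lambda_{0j}$.

(c) For a finite measure $\Gamma$, write $E(\Gamma)=\sum_{n\ge0}\Gamma^{*n}/n!$. Let $\Gamma$ be the restriction of $\Pi$ to the support of $\psi$. The Lévy–Khintchine formula gives $\nu_0=\nu'*E(\Gamma)$ for a non-negative measure $\nu'$. Put
$$\mu_0=\nu'*E((1+\psi)\Gamma),\qquad\mu_1=\nu'*E((1-\psi)\Gamma).$$
Both are absolutely continuous with respect to $\nu_0$, and $\mu_0*\mu_1=\nu_0*\nu_0$. Moreover,
$$\log\{M_{\mu_0}(v)/M_{\nu_0}(v)\}=\int e^{vy}\psi(y)\Pi(dy).$$
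Theorem 4(a) completes the proof. ∎
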